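\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\be}{\bar\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The price of looking ahead in Bidirectional SDDP:\\ nonconvergence and sharp complexity in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bidirectional Stochastic Dual Dynamic Programming (BSDDP) draws the next scenario before it updates its cuts, so its decisions may depend on noise that has not yet been revealed. We determine the consequences. On a three-stage convex problem with two scenarios, with probability at least $1/4$, the lower bounds and the simulated costs of BSDDP converge to the same wrong value. Strong convexity with modulus $\mu$ restores convergence. However, with $T\ge3$ stages and any fixed state dimension $n\ge2$, the worst-case expected number of iterations needed for a fixed small accuracy has exact order $\mu^{-(2^{T-2}-1)}$. For SDDP, this number is bounded independently of $\mu$ and polynomially in $T$. Our examples disprove a lemma on which the existing dimension-free bound for BSDDP rests. We prove by another argument a dimension-free bound that is exponentially smaller.
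\end{abstract}

\noindent{\bf Keywords:} SDDP, nonanticipativity, iteration complexity, lower bounds, strong convexity.

\noindent{\bf AMS subject classifications:} 90C15, 90C39, 90C60.

\section{Introduction}

In this paper, we study the look-ahead step of \emph{Bidirectional Stochastic Dual Dynamic Programming (BSDDP)}, a method proposed by Barros and Guigues \cite{BG} for $T$-stage stochastic programs with strongly convex costs. BSDDP draws the scenario of the next forward pass, adds cuts at the points computed when that scenario was last visited, and only then runs the pass. The models used in a forward pass thus depend on the noise that this pass is about to observe. \emph{Can the decisions pick up this information, and what does it cost the method?} We show that a decision can predict the next noise without error. The states that follow a wrong prediction are then never visited.

SDDP \cite{PP} is the sampled version of nested decomposition \cite{Birge}. Its almost sure convergence was proved in \cite{PG} for linear problems and in \cite{GLP,G16} for convex problems. The role of independent sampling in such proofs is stressed in \cite{PG,GLP}. Complexity bounds that depend on the state dimension were given in \cite{Lan,ZS}, and Lecl\`ere \cite{Lec} recently obtained a bound for random sampling that is polynomial in $T$. Dimension-free bounds under strong convexity are given in \cite{BGLM} for deterministic problems and in \cite{BG} for BSDDP.

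To compare these results with ours, let $K$ be the number of iterations needed to reach accuracy $\be$. Let $n$, $D$, $M$ bound the state dimensions, diameters and Lipschitz constants, and let $\mu$ be the modulus of strong convexity. Let $N$ be the number of scenarios and $p$ their smallest probability. For SDDP, \cite{Lec} gives
\begin{equation}\label{eq:lec}
\E[K]=O\big(T\,(T/\be)^{n+1}\big),
\end{equation}
even when $\mu=0$, with a constant that depends only on $n$, $D$, $M$ and the error of the initial models. For BSDDP, with a specific value of its averaging parameter $\tau_0$, the bound stated in \cite{BG} is
\begin{equation}\label{eq:bg}
\E[K]\le\sum_{i=1}^{R}p^{-i},\qquad
R=1+N\left\lceil\Big(1+\Big[\frac{40(T-1)M^2}{\mu\be}\Big]^{2^{T-1}-1}\Big)\log\frac{4(T-1)MD}{\be}\right\rceil .
\end{equation}

One might expect BSDDP to keep a guarantee like \eqref{eq:lec} when $n$ is small. We show instead that, for every $T\ge3$ and small $\be$, there are problems with $n=N=2$ on which
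\begin{equation}\label{eq:lower}
\E[K]\ge\Big(\frac{cM^2}{\mu\be}\Big)^{2^{T-2}-1}
\end{equation}
for every $\tau_0$, where $c>0$ is an absolute constant. We also show that, on every problem,
\begin{equation}\label{eq:upper}
\E[K]\le\frac{1+\log N}{p}\,(T+W)\,\min\Big\{25T\kappa^{2^{T-1}-1},\ 25T\kappa^{2^{T-2}-1}+4\Big(\frac{24MD}{\be}\Big)^{n}\Big\},
\end{equation}
where
\begin{equation}\label{eq:kappa}
\kappa=\frac{768\,TM^2}{\mu\be},\qquad W=\Big\lceil\frac{1}{1-\tau_0}\log\frac{4MD}{\be}\Big\rceil .
\end{equation}
Our findings can be summarized in three points.
\begin{itemize}
\item[(i)] BSDDP can fail to converge when $\mu=0$, even though every minimizer and subgradient that it computes is unique (Theorem \ref{thm:fail}).
\item[(ii)] In fixed dimension $n\ge2$, the exact exponent of $1/\mu$ in its complexity is $2^{T-2}-1$ (Theorems \ref{thm:lower} and \ref{thm:upper}). It can be slower than SDDP by a factor doubly exponential in $T$.
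\item[(iii)] Lemma 4.11 of \cite{BG}, which is used to prove \eqref{eq:bg}, is false (Remark \ref{rem:lemma}). A dimension-free bound nevertheless holds. For fixed $T$, and also for the $\tau_0$ of \cite{BG}, \eqref{eq:upper} is polynomial in $1/p$ and $1/\be$, whereas \eqref{eq:bg} is exponential in $N$ and $1/\be$ when $N\ge2$.
\end{itemize}
The upper bound borrows two ideas. The control of displacements by strong convexity, with an exponent that doubles at each stage, comes from \cite{BGLM,BG}. The packing argument comes from \cite{Lan}.

Sections \ref{sec:pb} and \ref{sec:alg} recall the problem and the algorithm. Section \ref{sec:fail} gives the convex counterexample, Section \ref{sec:lower} proves \eqref{eq:lower}, and Section \ref{sec:upper} proves \eqref{eq:upper}.

All norms are Euclidean, $a_+=\max\{a,0\}$, and $\ell_f(\cdot\,;x)$ denotes a linearization of the convex function $f$ at $x$.

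\section{Problem formulation}\label{sec:pb}

We use the functional class of \cite{BG}, extended to $\mu=0$.

\begin{definition}
Given $M>0$ and $\mu\ge0$, we write $G\in\mathcal F(M,\mu)$ when $G$ is a finite convex function on a product of two Euclidean spaces, each $G(y,\cdot)$ is $M$-Lipschitz, and each $G(\cdot,x)$ is $\mu$-strongly convex.
\end{definition}

We fix $T\ge3$ and make the following assumptions.
\begin{itemize}
\item[(A1)] Each $X_t\subset\R^{n_t}$ is nonempty, convex and compact, with diameter at most $D$, and $n_t\le n$.
\item[(A2)] The noises $\xi_2,\dots,\xi_T$ are independent. The scenario $\zeta=(\xi_2,\dots,\xi_T)$ takes $N$ values, each with probability at least $p>0$.
\item[(A3)] $F_1$ is $\mu$-strongly convex and $M$-Lipschitz on $X_1$, and $F_t(\cdot,\cdot\,;\xi_t)\in\mathcal F(M,\mu)$ for $t\ge2$.
\end{itemize}
The problem is $\Q_0^*=\min_{X_1}(F_1+\Q_1)$, where $\Q_T\equiv0$ and
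\begin{equation}\label{eq:dp}
\fQ_{t-1}(x;\xi_t)=\min_{y\in X_t}F_t(y,x;\xi_t)+\Q_t(y),\qquad \Q_{t-1}(x)=\E_{\xi_t}[\fQ_{t-1}(x;\xi_t)].
\end{equation}

\section{BSDDP and its look-ahead}\label{sec:alg}

BSDDP maintains models $\Gamma_t^k$ of $\Q_t$, with $\Gamma_T^k\equiv0$. Replacing $\Q_t$ by $\Gamma_t^k$ in \eqref{eq:dp} defines $V_{t-1}^k(\cdot\,;\xi_t)$ and its expectation $\V_{t-1}^k$. The lower bound at iteration $k$ is $\V_0^k=\min_{X_1}(F_1+\Gamma_1^k)$.

\medskip
\noindent\rule{\textwidth}{0.8pt}

\noindent{\bf BSDDP \cite{BG}.}

\noindent{\bf Input.} A parameter $\tau_0\in(0,1)$ and convex $M$-Lipschitz models with $\Gamma_t^1\le\Q_t$ on $X_t$. The steps below are performed for $k=1,2,\dots$

\smallskip
\noindent{\bf Step 1. Backward pass.} Draw $\zeta^k=(\xi_2^k,\dots,\xi_T^k)$ independently of the past. If this scenario is new, put $\ell(k)=k$ and keep the current models. Otherwise, let $\ell(k)<k$ be the last iteration at which it was drawn and, for $t=T-1,\dots,1$, put
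\[
\Gamma_t^k=\max\big\{\Gamma_t^{k-1},\ \ell_{\V_t^k}(\cdot\,;x_t^{\ell(k)})\big\}.
\]

\noindent{\bf Step 2. Forward pass.} Let $x_1^k$ minimize $F_1+\Gamma_1^k$ over $X_1$. For $t=2,\dots,T$, let $x_t^k$ minimize $F_t(\cdot,x_{t-1}^k;\xi_t^k)+\Gamma_t^k$ over $X_t$.

\smallskip
\noindent{\bf Step 3. Averaging.} Put $y_1^k=x_1^k$ if $\ell(k)=k$, and $y_1^k=(1-\tau_0)x_1^k+\tau_0y_1^{\ell(k)}$ otherwise.

\noindent\rule{\textwidth}{0.8pt}
\medskip

In \cite{BG}, Step 1 is written as part of iteration $k-1$, which gives the same iterates. As there, we set
\[
e_0^k=(F_1+\Q_1)(y_1^k)-\V_0^k,\qquad K=\min\{k: e_0^k\le\be\}.
\]
Note that $e_0^k\ge\Q_0^*-\V_0^k$, and that the right-hand side does not depend on $\tau_0$. Note also that $\Gamma_1^k$, and hence $x_1^k$, depends on the whole of $\zeta^k$. The following standard facts (see \cite[Lemmas 4.1--4.3]{BG}) are not affected by this dependence.

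\begin{lemma}\label{lem:basic}
Let $1\le t\le T-1$. On $X_t$, the functions $\Gamma_t^k$, $V_t^k$, $\V_t^k$ are nondecreasing in $k$ and bounded above by $\Q_t$, $\fQ_t$, $\Q_t$, respectively. All these functions are convex and $M$-Lipschitz. Moreover, $\V_{T-1}^k=\Q_{T-1}$ and
\begin{equation}\label{eq:onestep}
(\fQ_t-V_t^k)(x_t^k;\xi_{t+1}^k)\le(\Q_{t+1}-\Gamma_{t+1}^k)(x_{t+1}^k).
\end{equation}
\end{lemma}

\begin{proof}
Partial minimization and averaging preserve convexity and the Lipschitz constant in $x$, so all cuts are $M$-Lipschitz. Both operations are monotone, which gives the comparisons by induction on $k$ and backward induction on $t$. For \eqref{eq:onestep}, use $x_{t+1}^k$ as a feasible point in \eqref{eq:dp}.
\end{proof}

\section{Nonconvergence of BSDDP applied to convex problems}\label{sec:fail}

In our examples the only noise is a fair coin $\xi\in\{0,1\}$, which we identify with the scenario. The event
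\[
\mathcal A=\big\{(\zeta^1,\zeta^2,\zeta^3)\in\{(0,1,0),(1,0,0)\}\big\}
\]
has probability $1/4$. Let $S=[-5/4,5/4]^2$, and let $\Tr$ be the triangle with vertices $o=(0,0)$ and $b_\pm=(\pm1,1)$. In a point $x=(u,s)\in\Tr$, the coordinate $s$ is a guess of $\xi$. The function $\psi(x)=u^2+s$ satisfies
\begin{equation}\label{eq:psi}
\ell_\psi(x;o)=s,\qquad \ell_\psi(x;b_\pm)=\pm2u+s-1 .
\end{equation}
On $\Tr$, these linearizations and $\psi$ take values in $[-2,2]$. The unique minimizer of $\ell_\psi(\cdot\,;o)$ over $\Tr$ is $o$, and that of $\ell_\psi(\cdot\,;b_\pm)$ is $b_\mp$. Thus a cut taken at a vertex leads to a vertex \emph{with the same guess}.

We shall often use the following observation.
\begin{itemize}
\item[($\star$)] If $f\ge g$ and $f=g$ at the unique minimizer of $g$, then this point is the unique minimizer of $f$.
\end{itemize}

Take $T=3$, $X_1=\Tr$, $X_2=S$, $X_3=[-1,1]$ and $\xi_2=\xi$. Write $x_1=x=(u,s)$ and $x_2=(w,z)$, put $\sigma(x)=(102-\psi(x))/400$, and let
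\begin{equation}\label{eq:ex1}
\begin{aligned}
F_1(x)&=0, & F_2(x_2,x;0)&=(w-s)^2+(z-2)^2-2,\\
F_3(x_3,x_2)&=x_3^2+w_+^2+z^2,\qquad & F_2(x_2,x;1)&=(w-1+s)^2+z^2/\sigma(x).
\end{aligned}
\end{equation}
The function $\sigma$ is concave and lies in $[1/10,1/3]$ for $\|x\|\le7$, so $z^2/\sigma(x)$ is convex there. By Lemma \ref{lem:ext} in the Appendix, the costs can be modified away from the feasible sets so that (A3) holds with $\mu=0$. Only $F_1$ fails to be strongly convex in the decision. Direct minimization gives
\[
\Q_2(w,z)=w_+^2+z^2,\qquad \fQ_1(x;\xi)=\frac{(s-\xi)^2}{2},\qquad \Q_1(x)=\frac{s^2+(1-s)^2}{4},\qquad \Q_0^*=\frac18 .
\]
A decision maker who knew $\xi$ in advance would pay $0$. For $j\ge0$, define
\[
\alpha_j=(-1/4)^j,\qquad P_j(w,z)=2\alpha_jz-\alpha_j^2,\qquad U_j(x)=16^{-j}\,\frac{\psi(x)-502}{800}.
\]
The linearization of $\Q_2$ at $(w,\alpha_j)$ is $P_j$ whenever $w\le0$. We start from the affine models
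\[
\Gamma_1^1=\ell_{U_0}(\cdot\,;b_-),\qquad \Gamma_2^1(w,z)=2w+2z-10 .
\]
They are admissible, since $\Gamma_1^1<0$ on $\Tr$ and $\Gamma_2^1<P_0\le\Q_2$ on $S$. We first solve the second-stage problems.

\begin{lemma}\label{lem:second}
Suppose that $\Gamma_2^k=\max\{P_0,\dots,P_j\}$ on $S$. For $x$ in a neighborhood of $\Tr$, the second-stage solution is $(s,1)$ if $\xi=0$ and $(1-s,-\alpha_j\sigma(x))$ if $\xi=1$, and $\V_1^k(x)=U_j(x)$.
\end{lemma}

\begin{proof}
Since $P_i=z^2-(z-\alpha_i)^2$, the largest $P_i$ is the one whose $\alpha_i$ is nearest to $z$. The point $(s,1)$ minimizes $F_2(\cdot,x;0)+P_0$, with value $0$, and $P_0$ is the largest piece there. The point $(1-s,-\alpha_j\sigma(x))$ minimizes $F_2(\cdot,x;1)+P_j$, with value $-\alpha_j^2(1+\sigma(x))=2U_j(x)$. Its second coordinate is within $\frac43|\alpha_j|$ of $\alpha_j$, and at distance at least $\frac{11}3|\alpha_j|$ from $\alpha_i$ for $i<j$. In both cases ($\star$) applies.
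\end{proof}

We can now describe the whole run of the algorithm.

\begin{theorem}[Nonconvergence]\label{thm:fail}
Apply BSDDP to \eqref{eq:ex1}, with any $\tau_0$. On the event $\mathcal A$:
\begin{enumerate}
\item all minimizers and subgradients computed by the algorithm are unique;
\item the second coordinate of $x_1^k$ equals $\zeta^k$ for every $k\ge3$;
\item $\V_0^k<0<1/8=\Q_0^*$ for every $k$;
\item almost surely, $\V_0^k$ and the total cost of the $k$th forward pass both tend to $0$, while the true cost $(F_1+\Q_1)(y_1^k)$ tends to $1/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
No cut is added at iterations 1 and 2, so $x_1^1=x_1^2=b_+$. Since $\sigma(b_\pm)=1/4$, the second-stage solution is $(0,\alpha_0)$ in scenario 0 and $(-1,\alpha_1)$ in scenario 1.

For $k\ge3$, let $j$ be the number of ones among $\zeta^4,\dots,\zeta^k$. We prove by induction that $\Gamma_2^k=\max\{P_0,\dots,P_j\}$ on $S$, that $\Gamma_1^k\le U_j$ on $\Tr$, and that
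\[
x_1^k=o,\ \ x_2^k=(0,\alpha_0)\quad\text{if }\zeta^k=0,\qquad\quad x_1^k\in\{b_+,b_-\},\ \ x_2^k=(0,\alpha_{j+1})\quad\text{if }\zeta^k=1 .
\]
By Lemma \ref{lem:second}, the claim on $x_2^k$ follows from the others.

At iteration 3, the cuts are $P_0$ and $\ell_{U_0}(\cdot\,;b_+)$. By \eqref{eq:psi}, $\Gamma_1^3=(2|u|+s-503)/800$, whose unique minimizer is $o$.

Let $k\ge4$ and $\zeta^k=0$. The cuts are $P_0$, which is already present, and $\ell_{U_j}(\cdot\,;o)$. Hence $\ell_{U_j}(\cdot\,;o)\le\Gamma_1^k\le U_j$ on $\Tr$, and ($\star$) gives $x_1^k=o$.

Let $k\ge4$ and $\zeta^k=1$. The stored points are some $b_\pm$ and $(w,\alpha_j)$ with $w\le0$, so the cuts are $P_j$ and $\ell_{U_j}(\cdot\,;b_\pm)$. On $\Tr$,
\begin{equation}\label{eq:dom}
\ell_{U_j}(\cdot\,;b_\pm)\ge-\tfrac{504}{800}\,16^{-j}>-\tfrac{500}{800}\,16^{-(j-1)}\ge U_{j-1}\ge\Gamma_1^{k-1}.
\end{equation}
Thus $\Gamma_1^k$ equals the new cut on $\Tr$, and $x_1^k=b_\mp$.

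This completes the induction. Every cut is taken at a point of differentiability, so items 1--3 follow. Almost surely both scenarios occur infinitely often. Then $j\to\infty$ and $\V_0^k\to0$ by \eqref{eq:dom}. For $k\ge3$, the forward pass costs $0$ in scenario 0 and $5\alpha_{j+1}^2$ in scenario 1. Finally, the second coordinate of $y_1^k$ equals $1$ in scenario 1 and tends to $0$ along scenario 0.
\end{proof}

\begin{remark}
By item 4, the usual stopping test, which compares the lower bound with the average cost of recent forward passes, accepts a decision that costs twice the optimum. The special form of the initial models is not essential. Adding $\Gamma_t^1(x_t)$ to $F_t$ and subtracting it from $F_{t+1}$ gives the same run from zero initial models.
\end{remark}

\begin{remark}
The failure is due to the look-ahead and not to the delay of the cuts. Suppose that the $k$th forward pass uses the models $\Gamma_t^{k-1}$, with a fixed tie-breaking rule, and that nothing else is changed. Then $\V_0^k\to\Q_0^*$ almost surely under (A1)--(A3), even for $\mu=0$.

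To see this, let $r^k(\zeta)$ be the sum over $t$ of $\V_t^k-\Gamma_t^k$ along the trajectory that the models $\Gamma_t^k$ generate in scenario $\zeta$. By telescoping, as in \cite[Lemma 3.2]{Lec}, the mean of $r^k$ is the expected cost of this policy minus $\V_0^k$. It is therefore at least $\Q_0^*-\V_0^k$. The models are monotone and equi-Lipschitz, so they converge uniformly to limits $\Gamma_t^\infty$. Each trial point eventually receives a cut, so
\[
r^{k-1}(\zeta^k)\le\textstyle\sum_t\max_{X_t}(\Gamma_t^\infty-\Gamma_t^{k-1})\to0 .
\]
Since $\zeta^k$ is independent of $r^{k-1}$, it maximizes $r^{k-1}$ infinitely often, and the claim follows.
\end{remark}

\begin{remark}
A variant defeats ordinary SDDP with round-robin sampling, a rule that the convergence theorem of \cite{GLP} does not cover. In \eqref{eq:ex1}, take $X_1=[b_-,b_+]$ and
\[
F_2(x_2,x;\xi)=\big(w-\tfrac12(1-(-1)^\xi u)\big)^2+z^2/\sigma(x).
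\]
Start from $\Gamma_2^1=P_0$ and $\Gamma_1^1=2\ell_{U_0}(\cdot\,;b_-)$, and use the scenarios $0,1,0,1,\dots$ The proof of Lemma \ref{lem:second} and \eqref{eq:dom} show by induction that $\V_1^k=2U_{k-1}$, that $x_1^k$ alternates between $b_+$ and $b_-$, and that $x_2^k=(0,\alpha_k)$. The lower bounds stay negative, while $\Q_0^*=1/8$.
\end{remark}

\section{A lower bound for BSDDP applied to strongly convex problems}\label{sec:lower}

Under strong convexity, every change of the guess raises the lower bound, so the previous behavior must end. We make it last in two ways. First, the guess is passed through $T-2$ stages of increasing scale, so that changing it costs very little at stage 1. Second, each cut generated in scenario 1 reveals only a small part of the cost of a wrong guess.

Fix $\mu_0\in(0,10^{-3}]$, put $m=T-2$, and define
\[
r_t=\mu_0^{2^{m-t}-1}\ \ (0\le t\le m),\qquad \eta=4r_0,\qquad h=10\eta,\qquad J=\Big\lfloor\frac1{2h}\Big\rfloor,\qquad\lambda_j=jh .
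\]
Then $r_m=1$, $r_{t-1}=\mu_0r_t^2$, $\eta\le1/250$, $3\eta<r_1$, $J\ge12$ and $\lambda_J\le1/2$.

Let $\gamma=\eta/10$ and $\rho=1-\gamma$. Let $\rho_0=1$ and $\rho_{i+1}=(\rho_i^2+\rho^2)/(2\rho_i)$ be the Newton iterates for $z^2-\rho^2=0$, which decrease strictly to $\rho$. Finally, let $\omega>0$ be small and redefine $\alpha_j=\omega^2(-1/4)^j$. The parameter $\omega$ is chosen last. Only finitely many smallness conditions will be imposed on it, and $O(\omega)$ refers to $\omega\to0$ with everything else fixed. Put
\[
P_j(w,z)=\lambda_jw+2\alpha_jz-\alpha_j^2,\qquad H_i(w,z)=2\rho_i(z-\rho_{i+1}),\qquad q=\max_{0\le i,j\le J}\max\{P_j,H_i\}.
\]
On $S$ we have
\begin{equation}\label{eq:pieces}
|P_j-\lambda_jw|\le3\omega^2,\qquad P_j=\lambda_jw+z^2-(z-\alpha_j)^2,\qquad H_i=z^2-\rho^2-(z-\rho_i)^2 .
\end{equation}
The pieces $H_i$ will prevent scenario 0 from discovering the pieces $P_j$ with $j\ge1$.

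Take $X_1=\Tr$, $X_2=\dots=X_{T-1}=S$, $X_T=[-1,1]$ and $\xi_{T-1}=\xi$. With $x_m=x=(u,s)$ and $x_{T-1}=(w,z)$, the costs are
\begin{equation}\label{eq:ex2}
\begin{aligned}
F_1(x_1)&=\tfrac{\eta}{8}\|x_1\|^2,\\
F_t(x_t,x_{t-1})&=r_{t-1}\big(\|x_t-x_{t-1}\|+\|x_t-x_{t-1}\|^2\big),\qquad 2\le t\le m,\\
F_{T-1}((w,z),x;\xi)&=\eta\psi(x)+\beta_\xi|d|+d^2+4(z-1+\xi-d)^2,\qquad d=w-c_\xi(x),\\
F_T(x_T,(w,z))&=x_T^2+q(w,z),
\end{aligned}
\end{equation}
where $c_0(x)=s+\omega$, $c_1(x)=1-s$, $\beta_0=1$ and $\beta_1=5$. Thus $\Q_{T-1}=q$. The variables will be rescaled at the end to obtain (A3).

For $0\le i,j<J$, let $\Gamma_{ij}=\max\{P_0,\dots,P_j,H_0,\dots,H_{i-1}\}$. Let $\V_{ij}(x)$ be the expected optimal value at stage $T-1$ when this model is used, and put
\[
C_j=\tfrac12\lambda_j(1+\omega)+\alpha_j-\tfrac54\alpha_j^2=\tfrac12\lambda_j+O(\omega).
\]
The next lemma computes the cuts that these models generate.

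\begin{lemma}\label{lem:last}
For $\omega$ small enough and $0\le i,j<J$:
\begin{enumerate}
\item if $j\ge1$ or $i=0$, then $\V_{ij}=\eta\psi+C_j$ near $b_+$ and near $b_-$;
\item $\V_{ij}$ is differentiable at $o$, with gradient $(0,\eta')$ for some $\eta'\in[\eta/2,\eta]$, and $\V_{ij}(o)\le\lambda_j/2+\eta$;
\item with the model $\Gamma_{ij}$, we have $q=P_{j+1}$ near the stage $T-1$ solution for $(x,\xi)=(b_\pm,1)$, and $q=H_i$ near the solution for $(x,\xi)=(o,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $F_{T-1}(\cdot,x;\xi)+\lambda w+\theta z$ is separable in the variables $d$ and $z-d$. If $\lambda+\theta\ge-\beta_\xi$, its unique minimizer over $\R^2$ is given by
\begin{equation}\label{eq:soft}
d=-\tfrac12(\lambda+\theta-\beta_\xi)_+,\qquad z=1-\xi+d-\theta/8 .
\end{equation}
In particular, for $x$ near $\Tr$, the minimizer and the minimum of $F_{T-1}(\cdot,x;\xi)+P_j$ are
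\begin{equation}\label{eq:free}
\big(c_\xi(x),\,1-\xi+\alpha_{j+1}\big)\in S
\qquad\text{and}\qquad
\eta\psi(x)+\lambda_jc_\xi(x)+2(1-\xi)\alpha_j-\tfrac54\alpha_j^2 .
\end{equation}

Let $x$ be a vertex of $\Tr$. By \eqref{eq:pieces}, $P_j$ strictly exceeds $P_0,\dots,P_{j-1}$ at this minimizer. For $\xi=1$, this holds because $w\ge0$ and $\alpha_j$ is the nearest to $\alpha_{j+1}$ among $\alpha_0,\dots,\alpha_j$. For $\xi=0$, it holds because $w\ge\omega$ and $h\omega>6\omega^2$. Moreover, $P_j$ strictly exceeds $H_0,\dots,H_{i-1}$ there in each of the following cases:
\begin{itemize}
\item $i=0$, since there is no such piece;
\item $\xi=1$, since then $z^2-\rho^2<-1/2<P_j$;
\item $\xi=0$, $x=b_\pm$ and $j\ge1$, since then $z^2-\rho^2\le2\gamma+O(\omega)<h/2<P_j$.
\end{itemize}
These strict inequalities persist when $x$ moves slightly. By ($\star$), in these cases \eqref{eq:free} gives the solution and the value for the model $\Gamma_{ij}$ near the vertex. Averaging over $\xi$ proves item 1, and item 2 for $i=0$.

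It remains to treat $\xi=0$, $i\ge1$ and $x$ near $o$. Let $\hat z=\hat z(x)$ be the solution of $(H_{i-1}-P_j)(c_0(x),z)=0$. It is affine in $x$, and $\hat z(o)=\rho_i+O(\omega)\in(\rho,1)$. Define $\pi=\pi(x)$ by
\[
2(1-\pi)\alpha_j+2\pi\rho_{i-1}=8(1-\hat z).
\]
Then $\pi(o)=4(1-\rho_i)/\rho_{i-1}+O(\omega)\in(0,5\gamma)$. Hence the affine function $L=(1-\pi)P_j+\pi H_{i-1}$ lies below $\Gamma_{ij}$. By \eqref{eq:pieces}, it equals $\Gamma_{ij}$ at $(c_0(x),\hat z)$. Its slopes are $\lambda=(1-\pi)\lambda_j$ and $\theta=8(1-\hat z)$, and $0<\lambda+\theta<1$. By \eqref{eq:soft} and ($\star$), the solution is $(c_0(x),\hat z)$, with value
\[
\eta\psi(x)+4(\hat z-1)^2+P_j(c_0(x),\hat z).
\]
Since $\partial\hat z/\partial s=\lambda_j/(2\rho_{i-1}-2\alpha_j)$, the gradient of this value at $o$ is $(0,\eta+(1-\pi)\lambda_j)$. Averaging with \eqref{eq:free} for $\xi=1$ gives $\eta'=\eta-\pi\lambda_j/2$ and $\V_{ij}(o)\le\lambda_j/2+2\gamma^2+O(\omega)$. This proves item 2.

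The two solutions in item 3 are $(0,\alpha_{j+1})$ and $(\omega,\rho_i+O(\omega))$. By \eqref{eq:pieces}, $P_{j+1}$ is strictly the largest piece of $q$ at the first. At the second, $P_0,\dots,P_J$ are all $O(\omega)$, while $H_i=\rho_i^2-\rho^2+O(\omega)$ is strictly the largest of $H_0,\dots,H_J$.
\end{proof}

Since $r_{t-1}\ge r_1>3\eta$ for $2\le t\le m$, the intermediate stages simply copy their input:
\begin{equation}\label{eq:copy}
\text{if $\Gamma$ is $3\eta$-Lipschitz and $x\in S$, then $x$ is the unique minimizer of $F_t(\cdot,x)+\Gamma$ over $S$,}
\end{equation}
and the minimum is $\Gamma(x)$. We start from the affine models
\[
\Gamma_1^1=\dots=\Gamma_m^1=\eta\,\ell_\psi(\cdot\,;b_-)+C_0,\qquad \Gamma_{T-1}^1(w,z)=4w+2\alpha_0z-10 .
\]
They are admissible. Indeed, $\Gamma_{T-1}^1<P_0\le q$ on $S$, the model $\Gamma_m^1$ is a linearization of $\V_{00}\le\Q_m$, and \eqref{eq:copy} then gives $\Gamma_t^1\le\Q_t$ for $t<m$. We next show that the algorithm again guesses the coin.

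\begin{lemma}\label{lem:run}
Let $\omega$ be small enough and $3\le k\le J$. Let $i$ and $j$ be the numbers of zeros and ones among $\zeta^4,\dots,\zeta^k$. On the event $\mathcal A$:
\begin{enumerate}
\item $\Gamma_{T-1}^k=\Gamma_{ij}$ on $S$;
\item the models $\Gamma_1^k,\dots,\Gamma_m^k$ coincide, are $3\eta$-Lipschitz, lie below $\V_{ij}$, and are at most $\lambda_j/2+5\eta/2$ on $\Tr$;
\item $x_1^k=\dots=x_m^k$, and this point is $o$ if $\zeta^k=0$ and one of $b_\pm$ if $\zeta^k=1$.
\end{enumerate}
All minimizers and subgradients computed up to iteration $k$ are unique.
\end{lemma}

\begin{proof}
The gradient of $F_1+\eta\ell_\psi(\cdot\,;b_\pm)$ at $b_\mp$ is $\eta(\pm7/4,5/4)$. Its inner products with $o-b_\mp$ and $b_\pm-b_\mp$ are $\eta/2$ and $7\eta/2$. Hence
\begin{equation}\label{eq:flip}
b_\mp\text{ is the unique minimizer of }F_1+\eta\ell_\psi(\cdot\,;b_\pm)\text{ over }\Tr .
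\end{equation}
With \eqref{eq:copy}, this gives $x_1=\dots=x_m=b_+$ at iterations 1 and 2. By \eqref{eq:soft}, the stage $T-1$ solution is then $(0,\alpha_1)$ in scenario 1 and $(-1/2,-1/2)+O(\omega)$ in scenario 0. By \eqref{eq:pieces}, $q=P_1$ near the first point and $q=P_0$ near the second.

We proceed by induction on $k\ge3$. By the above and Lemma \ref{lem:last}(3), the cut added to $\Gamma_{T-1}$ is $P_0$ if $k=3$. If $k\ge4$, it is $P_j$ when $\zeta^k=1$ and $H_{i-1}$ when $\zeta^k=0$. This proves item 1, so $\V_m^k=\V_{ij}$.

The stored points $x_1^{\ell(k)},\dots,x_m^{\ell(k)}$ all equal one vertex $v$. If $v=b_\pm$, then $k=3$ or $j\ge1$. Hence Lemma \ref{lem:last} applies, and $\V_{ij}$ is differentiable at $v$. Its linearization $L$ at $v$ is $3\eta$-Lipschitz and at most $\lambda_j/2+5\eta/2$ on $\Tr$. Every piece of $\Gamma_m^k$, including the initial one, is a linearization of some $\V_m^{k'}$ with $3\le k'\le k$. Therefore
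\[
L\le\Gamma_m^k\le\V_{ij},
\]
so $\Gamma_m^k$ is differentiable at $v$ with linearization $L$. If $m\ge2$, then \eqref{eq:copy} gives $\V_{m-1}^k=\Gamma_m^k$ on $S$. As $v$ is interior to $S$, the same cut $L$ is added at stage $m-1$, and likewise at all earlier stages. This proves item 2.

By \eqref{eq:copy}, it remains to find $x_1^k$. If $k=3$, then $\Gamma_1^k=\eta(2|u|+s-1)+C_0$, so $x_1^k=o$. If $k\ge4$ and $\zeta^k=0$, then $o$ is the unique minimizer of $F_1+L$ and $\Gamma_1^k(o)=L(o)$, so $x_1^k=o$ by ($\star$). If $\zeta^k=1$, then on $\Tr$
\[
L\ge C_j-2\eta>\lambda_j/2-5\eta/2=\lambda_{j-1}/2+5\eta/2\ge\Gamma_1^{k-1}.
\]
Thus $\Gamma_1^k=L$ on $\Tr$, and \eqref{eq:flip} concludes the proof.
\end{proof}

The lower bound of BSDDP thus grows by only $O(\eta)$ per iteration, whereas the optimal value is about $1/4$. This yields the following result.

\begin{theorem}[Lower complexity bound]\label{thm:lower}
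There is an absolute constant $c>0$ with the following property. Let $T\ge3$, $M,D,\mu>0$ and $0<\be\le c\min\{MD,M^2/\mu\}$. There exist a problem satisfying (A1)--(A3) with $n=N=2$ and $p=1/2$, and affine initial models, such that with probability at least $1/4$,
\[
\Q_0^*-\V_0^k>\be\qquad\text{for all }k\le4\Big(\frac{cM^2}{\mu\be}\Big)^{2^{T-2}-1}.
\]
In particular, \eqref{eq:lower} holds for every $\tau_0$ and every rule for choosing subgradients.
\end{theorem}

\begin{proof}
Consider \eqref{eq:ex2}. The costs $F_1,\dots,F_m$ are nonnegative. On $S$ we have
\[
q\ge\lambda_Jw-3\omega^2,\qquad \beta_\xi|d|+\lambda_Jw\ge\lambda_Jc_\xi(x),\qquad c_0+c_1\ge1,\qquad\psi\ge-5/4 .
\]
Therefore
\begin{equation}\label{eq:opt}
\Q_0^*\ge\min_S\Q_m\ge\lambda_J/2-2\eta .
\end{equation}
On $\mathcal A$, for $3\le k\le J/2$, Lemmas \ref{lem:last} and \ref{lem:run} give $\V_0^k\le\Gamma_1^k(o)\le\V_{ij}(o)\le\lambda_J/4+\eta$. By monotonicity, $\V_0^k\le\lambda_J/4+\eta$ also for $k\le2$. Since $\lambda_J\ge1/2-10\eta$ and $J/2\ge1/(200r_0)$, we obtain
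\begin{equation}\label{eq:gap}
\Q_0^*-\V_0^k\ge\frac18-\frac{11}2\eta>\frac1{10}\qquad\text{for all }k\le\frac1{200}\,\mu_0^{-(2^{T-2}-1)} .
\end{equation}

We now enforce (A3). Apply Lemma \ref{lem:ext} to $F_{T-1}$, to $F_T$, and to $G(y,x)=\|y-x\|+\|y-x\|^2$. This puts them in $\mathcal F(M_0,1/2)$, $\mathcal F(M_0,2)$ and $\mathcal F(M_0,2)$, respectively, for an absolute constant $M_0\ge5$. It does not change them near the feasible sets.

Next use the variables $\tilde x_t=r_tx_t$ for $t\le m$. BSDDP is invariant under this change, and $x_m$ is unchanged. The first cost becomes $\frac{\mu_0}2\|\tilde x_1\|^2$. For $2\le t\le m$, the cost becomes $r_{t-1}G(\tilde x_t/r_t,\tilde x_{t-1}/r_{t-1})$, which lies in $\mathcal F(M_0,2\mu_0)$ because $r_{t-1}=\mu_0r_t^2$. The initial models are $M_0$-Lipschitz because $3\eta<r_1$. Thus (A1)--(A3) hold with Lipschitz constant $M_0$, diameter $4$ and modulus $\mu_0$.

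Finally, let $c=10^{-4}M_0^{-2}$ and choose $\mu_0=10M_0^2\mu\be/M^2\le10^{-3}$. Multiply all costs by $10\be$ and all states by $10M_0\be/M$. The Lipschitz constant becomes $M$, the modulus becomes $\mu$, and the diameters are at most $40M_0\be/M\le D$. Since $cM^2/(\mu\be)=1/(1000\mu_0)$, the result follows from \eqref{eq:gap}.
\end{proof}

\begin{remark}
Take $\mu_0=10^{-3}$ and omit the last scaling, so that $M$, $D$, $\mu$ and $\be=1/10$ are absolute constants. By \eqref{eq:gap}, BSDDP needs at least $1000^{2^{T-2}-2}$ iterations on average. By \eqref{eq:lec}, SDDP needs $O(T^4)$ iterations on the same problem.
\end{remark}

\begin{remark}\label{rem:lemma}
For $T=3$, Lemma 4.11 of \cite{BG} asserts that the event
\[
E^k=\big\{(\Q_1-\V_1^k)(x_1^k)\le(\fQ_1-V_1^k)(x_1^k;\xi_2^k)\big\}
\]
has probability at least $p$ given $E^1,\dots,E^{k-1}$. Its proof treats $x_1^k$ and $V_1^k$ as independent of $\xi_2^k$. Take \eqref{eq:ex2} with $T=3$ and $\mu_0=10^{-3}$, so that $J=12$, and let $k\in\{3,4,5\}$. On $\mathcal A$, the left-hand side is at least $45\eta$, by \eqref{eq:opt} and Lemma \ref{lem:last}. The right-hand side is at most $2\gamma+O(\omega)<\eta$, by \eqref{eq:onestep} and Lemma \ref{lem:last}(3). Hence $E^3$, $E^4$ and $E^5$ all fail with probability at least $1/4$, whereas the lemma allows at most $1/8$.
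\end{remark}

\section{Complexity analysis of BSDDP}\label{sec:upper}

In this section $\mu>0$. We cannot use independence between a scenario and the models, so we argue along one fixed sequence $(\zeta^k)$ in which every scenario occurs infinitely often.

Split the iterations into consecutive \emph{epochs}, each of which ends as soon as it contains every scenario. Fix $L\ge T$. A \emph{window} is a set $I=\{k_0,k_0+1,\dots,k_L\}$, where $k_0<k_1<\dots<k_L$ are the ends of consecutive epochs. Its $i$th epoch is $\{k_{i-1}+1,\dots,k_i\}$. Consecutive windows share an endpoint.

For \emph{every} scenario $\zeta$, let $\hat x_t^k(\zeta)$ be the trajectory that the models $\Gamma_t^k$ generate along $\zeta$. Then $x_t^k=\hat x_t^k(\zeta^k)$, and $\hat x_t^k(\zeta)$ depends on $\zeta$ only through $\xi_2,\dots,\xi_t$. We write $\E_\zeta$ for the mean over $\zeta$ with the run held fixed. For a window $I$, put
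\[
\delta_t(\zeta)=\max_{k,k'\in I}\|\hat x_t^k(\zeta)-\hat x_t^{k'}(\zeta)\|,\qquad \Delta_t(I)=\E_\zeta[\delta_t],\qquad\delta_0=\Delta_0=0 .
\]
Let $k(\zeta)$ be the first iteration of the second epoch of $I$ at which $\zeta$ is drawn, and put
\[
\nu(I)=\E_\zeta\Big[\big(\Q_{T-1}-\Gamma_{T-1}^{k(\zeta)}\big)\big(x_{T-1}^{k(\zeta)}\big)\Big],\qquad
\mathcal E(I)=\nu(I)+6M\sum_{t=1}^{T-2}\Delta_t(I).
\]
The error of the models at iteration $k$ is measured by
\[
g^k=\max\Big\{\Q_0^*-\V_0^k,\ \max_{1\le t\le T-2}\E_\zeta\big[(\Q_t-\V_t^k)(\hat x_t^k)\big]\Big\}.
\]
Our first lemma shows that the look-ahead is harmless in a window during which the policy hardly moves.

\begin{lemma}\label{lem:window}
For every window $I$, we have $\nu(I)\le2M\Delta_{T-1}(I)$. For every $k\in I$ with $k>k_{T-1}$,
\[
g^k\le\mathcal E(I),\qquad (F_1+\Q_1)(x_1^k)-\V_0^k\le\mathcal E(I).
\]
\end{lemma}

\begin{proof}
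Write $\bar x_t=\hat x_t^{k_0}(\zeta)$. Let $k\in I$ satisfy $k>k_1$ and $\zeta^k=\zeta$. Then $\ell(k)<k$ belongs to $I$, and $\Gamma_t^k\ge\V_t^k$ at $x_t^{\ell(k)}$. Lemma \ref{lem:basic} gives
\begin{align}
(\Q_t-\Gamma_t^k)(x_t^k)&\le(\Q_t-\V_t^k)(x_t^{\ell(k)})+2M\delta_t(\zeta)\le(\Q_t-\V_t^k)(\bar x_t)+4M\delta_t(\zeta),\label{eq:w1}\\
(\fQ_t-V_t^k)(\bar x_t;\xi_{t+1})&\le(\Q_{t+1}-\Gamma_{t+1}^k)(x_{t+1}^k)+2M\delta_t(\zeta).\label{eq:w2}
\end{align}
The first inequality in \eqref{eq:w1}, with $t=T-1$, proves the bound on $\nu(I)$.

Since $\bar x_t$ does not depend on $\xi_{t+1}$, we have
\[
\epsilon_t(i):=\E_\zeta\big[(\Q_t-\V_t^{k_i})(\bar x_t)\big]=\E_\zeta\big[(\fQ_t-V_t^{k_i})(\bar x_t;\xi_{t+1})\big].
\]
Apply \eqref{eq:w2} at $k=k(\zeta)$, use monotonicity in $k$, and average over $\zeta$. This gives $\epsilon_{T-2}(2)\le\nu+2M\Delta_{T-2}$. Next let $t<T-2$ and $2\le i<L$. For each $\zeta$, apply \eqref{eq:w2}, and then \eqref{eq:w1} at stage $t+1$, at an iteration of epoch $i+1$ that draws $\zeta$. In the same way we get
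\[
\epsilon_t(i+1)\le\epsilon_{t+1}(i)+2M\Delta_t+4M\Delta_{t+1}.
\]
Backward induction yields
\[
\epsilon_t(T-t)\le\nu+2M\Delta_t+6M\sum_{j=t+1}^{T-2}\Delta_j,\qquad 1\le t\le T-2 .
\]
Now let $k>k_{T-1}$. Then $\E_\zeta[(\Q_t-\V_t^k)(\hat x_t^k)]\le\epsilon_t(T-t)+2M\Delta_t\le\mathcal E(I)$. Moreover, \eqref{eq:w1} with $t=1$ gives
\[
\Q_0^*-\V_0^k\le(F_1+\Q_1)(x_1^k)-\V_0^k=(\Q_1-\Gamma_1^k)(x_1^k)\le\epsilon_1(T-1)+4M\Delta_1\le\mathcal E(I).\qedhere
\]
\end{proof}

We next use strong convexity to limit the movement of the policy.

\begin{lemma}\label{lem:move}
Let $1\le t\le T-1$.
\begin{enumerate}
\item Every window satisfies $\Delta_t(I)\le4M/\mu$.
\item Let $\bar\Delta_t$ be the average of $\Delta_t$ over $J$ consecutive windows, the first of which starts at iteration $a$. Then
\[
\frac\mu2\bar\Delta_t^2\le\frac{g^a}J+4M\bar\Delta_{t-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
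Fix $\zeta$, and let $\phi^k$ be the stage $t$ objective that $\hat x_t^k(\zeta)$ minimizes. Let $v^k$ be its minimum. For $k,k'$ in a window and $d=\|\hat x_t^{k'}-\hat x_t^k\|$, strong convexity gives
\begin{equation}\label{eq:sc}
\tfrac\mu2d^2\le\phi^k(\hat x_t^{k'})-v^k .
\end{equation}

1. Add \eqref{eq:sc} to the same inequality with $k$ and $k'$ exchanged. The Lipschitz bounds give $\mu d^2\le2Md+2M\delta_{t-1}$. Hence $\delta_{t-1}\le4M/\mu$ implies $d\le4M/\mu$, and the claim follows by induction on $t$.

2. If $k\le k'$, then $\phi^k\le\phi^{k'}+M\delta_{t-1}$, so \eqref{eq:sc} gives $\frac\mu2d^2\le v^{k'}-v^k+M\delta_{t-1}$. Add this inequality for the pairs $(k_0,k)$, $(k,k')$ and $(k',k_L)$, and maximize over $k\le k'$. We obtain
\[
\tfrac\mu2\delta_t^2\le v^{k_L}-v^{k_0}+3M\delta_{t-1}.
\]
Let $b$ be the end of the last window. Averaging over $\zeta$ and over the windows, Jensen's inequality gives
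\[
\tfrac\mu2\bar\Delta_t^2\le\E_\zeta[v^b-v^a]/J+3M\bar\Delta_{t-1}.
\]
For $t=1$, we have $v^b-v^a\le\Q_0^*-\V_0^a\le g^a$. For $t\ge2$,
\[
\E_\zeta[v^b-v^a]\le\E_\zeta\big[\Q_{t-1}(\hat x_{t-1}^b)-\V_{t-1}^a(\hat x_{t-1}^a)\big]\le g^a+MJ\bar\Delta_{t-1}.\qedhere
\]
\end{proof}

We can now bound the time needed to halve the error. The cuts for $\Q_{T-1}$ are exact, so stage $T-1$ can be handled either by strong convexity or by packing. This choice produces the two exponents in \eqref{eq:upper}.

\begin{lemma}\label{lem:half}
Let $a$ be the end of an epoch, and let $g>0$ satisfy $g^a\le g\le48TM^2/\mu$. Put $\kappa_g=768TM^2/(\mu g)$. If
\[
J\ge12T\kappa_g^{2^{T-1}-1}\qquad\text{or}\qquad J\ge12T\kappa_g^{2^{T-2}-1}+2(24MD/g)^n,
\]
then one of the $J$ consecutive windows starting at $a$ satisfies $\mathcal E(I)\le g/2$.
\end{lemma}

\begin{proof}
Let $t_*=T-1$ in the first case and $t_*=T-2$ in the second. Put $\theta_t=\mu\bar\Delta_t/(16M)$. Lemma \ref{lem:move}(2) gives
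\[
2\theta_t^2\le\frac{12T}{\kappa_gJ}+\theta_{t-1}\le\kappa_g^{-2^{t_*}}+\theta_{t-1}.
\]
Since $\theta_0=0$ and $\kappa_g\ge16$, induction shows that $\theta_t\le\kappa_g^{-2^{t_*-t}}\le1/\kappa_g$ for $t\le t_*$. Therefore
\begin{equation}\label{eq:avg}
6M\sum_{t=1}^{t_*}\bar\Delta_t\le\frac{96TM^2}{\mu\kappa_g}=\frac g8 .
\end{equation}
In the first case this suffices, because $\nu\le2M\Delta_{T-1}$.

In the second case, \eqref{eq:avg} shows that fewer than $J/2$ windows have $6M\sum_{t\le T-2}\Delta_t>g/4$. It is thus enough to show that at most $(24MD/g)^n\le J/2$ windows have $\nu>g/4$. Since $\nu\le2MD$, we may assume $g<8MD$.

Each such window has an iteration $k$ in its second epoch with $(\Q_{T-1}-\Gamma_{T-1}^k)(x_{T-1}^k)>g/4$. The scenario $\zeta^k$ is drawn again by the end of the third epoch. From then on, the model is exact at $x_{T-1}^k$. As $\Q_{T-1}-\Gamma_{T-1}^{k'}$ is $2M$-Lipschitz for all $k'$, the points obtained from different windows are more than $g/(8M)$ apart. Comparing volumes of balls, their number is at most $(1+16MD/g)^n\le(24MD/g)^n$.
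\end{proof}

Repeating this step gives our upper bound.

\begin{theorem}[Upper complexity bound]\label{thm:upper}
Assume (A1)--(A3) with $\mu>0$, and let $0<\be\le\min\{MD,M^2/\mu\}$. With $\kappa$ and $W$ as in \eqref{eq:kappa}, put
\[
B=\min\Big\{25T\kappa^{2^{T-1}-1},\ 25T\kappa^{2^{T-2}-1}+4(24MD/\be)^n\Big\}.
\]
For every sequence of scenarios in which each scenario occurs infinitely often, BSDDP reaches $e_0^k\le\be$ within $(T+W)B$ epochs. Under independent sampling, \eqref{eq:upper} holds.
\end{theorem}

\begin{proof}
Take $L=T-1+W$, and start the first window at the end of the first epoch. By Lemmas \ref{lem:window} and \ref{lem:move}(1), $g^k\le24TM^2/\mu$ at the end of this window. Let $i_0$ be the least integer with $2^{i_0}\be\ge24TM^2/\mu$. Apply Lemma \ref{lem:half} with $g=2^i\be$ for $i=i_0,\dots,0$, starting each time at the end of the window just found. Lemma \ref{lem:window} ensures that the hypothesis $g^a\le g$ holds at each step.

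This process ends with a window $I$ such that $\mathcal E(I)\le\be/2$. Each term in the thresholds of Lemma \ref{lem:half} at least doubles when $g$ is halved, so the thresholds sum to at most twice their value at $g=\be$. Rounding and the first window add at most $i_0+2\le\kappa$ windows. Hence at most $B$ windows are used, that is, at most $1+LB\le(T+W)B$ epochs.

Let $b$ be the last iteration of $I$, and put $f=F_1+\Q_1$. The scenario $\zeta^b$ occurs in each of the last $W$ epochs of $I$. Unrolling Step 3, $y_1^b$ is a convex combination of points $x_1^k$ from these epochs, with total weight $1-\tau_0^W$, and of one further point of $X_1$. By Lemma \ref{lem:window}, the former satisfy $f(x_1^k)\le\V_0^b+\be/2$. Since $f$ is convex and varies by at most $2MD$ on $X_1$,
\[
e_0^b\le\be/2+2MD\tau_0^W\le\be .
\]

Finally, when $j$ scenarios are still missing from an epoch, the next draw is one of them with probability at least $jp$. The mean length of an epoch is therefore at most $\sum_{j=1}^N1/(jp)\le(1+\log N)/p$, which gives \eqref{eq:upper}.
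\end{proof}

\begin{remark}
Fix $T\ge3$, $n\ge2$, $p\le1/2$, $M$, $D$, $\tau_0$ and $\be\le cMD$. By Theorems \ref{thm:lower} and \ref{thm:upper}, the worst-case value of $\E[K]$ is $\Theta(\mu^{-(2^{T-2}-1)})$ as $\mu\to0$. If instead $\mu$ is fixed and $2\le n\le2^{T-2}-1$, it is of order $\be^{\,-(2^{T-2}-1)}$ as $\be\to0$, up to a factor $\log(1/\be)$.
\end{remark}

\begin{remark}
For convergence alone, it suffices that $F_1,\dots,F_{T-2}$ be \emph{strictly} convex in the decision. Indeed, the models converge uniformly, and the limit problems of these stages have unique solutions. Hence $\hat x_t^k(\zeta)$ converges for $t\le T-2$. Every trial point of stage $T-1$ eventually receives an exact cut, so $\nu(I)\le\max_{X_{T-1}}(\Gamma_{T-1}^\infty-\Gamma_{T-1}^{k_0})$. Thus $\mathcal E(I)\to0$ as $k_0\to\infty$. The last two bounds of Lemma \ref{lem:window}, whose proof does not use $\mu>0$, then give $\V_0^k\to\Q_0^*$. Theorem \ref{thm:fail} shows that convexity alone is not enough.
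\end{remark}

\section{Conclusion}

The look-ahead of BSDDP can pass the sampled scenario to decisions that should not know it. On convex problems this can continue forever, and the method then certifies a wrong value. Strong convexity ends it, but only after a number of iterations of order $\mu^{-(2^{T-2}-1)}$ in the worst case, already with two scenarios and two state variables. Running the forward pass before the delayed cuts are added restores convergence on convex problems.

Two questions remain open. We do not know the exact dependence of the complexity on the number of scenarios, nor whether BSDDP can fail with one-dimensional states when all its minimizers and subgradients are unique.

\begin{thebibliography}{99}

\bibitem{BG} P.~Barros and V.~Guigues. Bidirectional SDDP with dimension-free complexity for solving strongly convex stochastic dynamic programming equations. arXiv:2606.10161, 2026.

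\bibitem{BGLM} P.~Barros, V.~Guigues, J.~Liang, and R.~D.~C. Monteiro. Dimension-free complexity guarantees for dual dynamic programming. arXiv:2606.10203, 2026.

\bibitem{Birge} J.~R. Birge. Decomposition and partitioning methods for multistage stochastic linear programs. \emph{Operations Research}, 33:989--1007, 1985.

\bibitem{GLP} P.~Girardeau, V.~Lecl\`ere, and A.~B. Philpott. On the convergence of decomposition methods for multistage stochastic convex programs. \emph{Mathematics of Operations Research}, 40:130--145, 2015.

\bibitem{G16} V.~Guigues. Convergence analysis of sampling-based decomposition methods for risk-averse multistage stochastic convex programs. \emph{SIAM Journal on Optimization}, 26:2468--2494, 2016.

\bibitem{Lan} G.~Lan. Complexity of stochastic dual dynamic programming. \emph{Mathematical Programming}, 191:717--754, 2022.

\bibitem{Lec} V.~Lecl\`ere. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.

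\bibitem{PP} M.~V.~F. Pereira and L.~M.~V.~G. Pinto. Multi-stage stochastic optimization applied to energy planning. \emph{Mathematical Programming}, 52:359--375, 1991.

\bibitem{PG} A.~B. Philpott and Z.~Guan. On the convergence of stochastic dual dynamic programming and related methods. \emph{Operations Research Letters}, 36:450--455, 2008.

\bibitem{ZS} S.~Zhang and X.~A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. \emph{Mathematical Programming}, 196:935--985, 2022.

\end{thebibliography}

\section{Appendix}

The class $\mathcal F(M,\mu)$ imposes conditions on the whole space, while BSDDP uses the costs only near the feasible sets. In our examples these sets lie in the open ball of radius 2, so the following lemma applies.

\begin{lemma}\label{lem:ext}
Let $0\le\mu\le M$ and $U=\{(y,x):\|y\|<7,\ \|x\|<7\}$. Suppose that, on $U$, the function $G$ is convex, $M$-Lipschitz in $x$, $\mu$-strongly convex in $y$, and satisfies $|G|\le M$. Then some $\tilde G\in\mathcal F(M,\mu)$ coincides with $G$ on $\{\|y\|\le2,\ \|x\|\le2\}$.
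\end{lemma}

\begin{proof}
The function $G_0(y,x)=M(\|y\|^2/2+\|x\|-5)$ belongs to $\mathcal F(M,\mu)$. Put $\tilde G=\max\{G,G_0\}$ on $U$ and $\tilde G=G_0$ elsewhere. If $\|y\|\le2$ and $\|x\|\le2$, then $G_0\le-M$, so $\tilde G=G$. On the open set $U'$ where $\|y\|>6$ or $\|x\|>6$, we have $G_0>M$, so $\tilde G=G_0$. The open sets $U$ and $U'$ cover the space. The three properties that define $\mathcal F(M,\mu)$ are local and are preserved by maxima, so $\tilde G$ has them.
\end{proof}

\end{document}
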